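# The Approximation Threshold of Size-Constrained Clustering by Dependence Maximization, under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by dependence maximization selects the labels that maximize the Hilbert-Schmidt Independence Criterion (HSIC). A kernel on the labels can ask for a hierarchy, a chain or a ring. We determine how well this objective can be approximated in polynomial time for every fixed label kernel, with plain or normalized partition matrices, when the cluster proportions lie in a fixed rational polytope and are bounded away from zero.

The answer is a constant $\theta$ that measures the dependence lost when part of the data is replaced by Gaussian noise. A randomized algorithm attains the ratio $\theta+\epsilon$. Under the randomized Exponential Time Hypothesis (ETH), no polynomial time algorithm attains a ratio below $\theta$. For $c$ equal clusters, $k$-means has $\theta=(1+o(1))\,c/(2\log c)$. We also find the order of $\theta$ for regular hierarchies and for rings with monotone spectrum.

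## 1 Introduction

Let $\mathbf K$ be the centered kernel matrix of $m$ observations, and let a positive semidefinite matrix $\mathbf A$ describe the similarity between $c$ labels. Song et al. (2007) proposed to cluster by maximizing $\operatorname{tr}(\mathbf K\Pi\mathbf A\Pi^\top)$ over partition matrices $\Pi$, possibly after normalizing the columns of $\Pi$. Up to scale, this is the empirical HSIC (Gretton et al., 2005) between data and labels. Their family, CLUHSIC, contains $k$-means and also produces structured clusterings. They optimized it greedily, without an approximation guarantee.

For plain partition matrices and unrestricted cluster sizes, Khot & Naor (2009; 2013) found the optimal approximation ratio for every $\mathbf A$, under the Unique Games Conjecture. In that setting, however, a good approximation may leave most clusters empty. For $\mathbf A=\mathbf I$ their rounding uses three clusters however large $c$ is, and the propeller theorem (OpenAI, 2026; Heilman, 2026) shows that its ratio is optimal. Size constraints ensure that every node of a tree or ring is used.

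Much less is known under such constraints. Raghavendra & Tan (2012) gave a general rounding method for cardinality constraints. Ghoshal & Lee (2023) converted integrality gaps for Boolean constraint satisfaction into hardness under the Small-Set Expansion Hypothesis, losing a factor of order $\log^2(1/\mu)$ at proportion $\mu$. Bhattiprolu et al. (2021) related quadratic maximization over a convex body to its type-2 constant. None of these gives exact thresholds for general label kernels.

This leaves the question of what it costs to impose a given structure on the clusters. We answer it for every fixed $\mathbf A$, both normalizations, and every fixed rational polytope of positive cluster proportions. One algorithm is optimal for all of these problems, assuming ETH for randomized algorithms.

The lower bound comes from a statement that does not involve HSIC. Under ETH, no efficient test separates data in which a linear projection reveals a label from data whose projections of a given dimension are *all* nearly Gaussian. Related statements for random data are known in restricted models of computation (Diakonikolas et al., 2017; Bandeira et al., 2020). Ours is a worst-case reduction. It starts from the hardness of finding product states (Harrow & Montanaro, 2013), which Barak et al. (2012) applied to the $2\to4$ norm. We arrange that, when no product state exists, every projection is a polynomial to which the fourth moment theorem applies. De & Servedio (2014) used the same central limit criterion for algorithmic purposes.

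## 2 Dependence and its Gaussian Shadow

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\operatorname{avg}_i$ for the average over $i$, $e_a$ for a standard basis vector, and $d_W$ for the 1-Wasserstein distance. A *contraction* is a linear map of operator norm at most one.

A *label model* has three parts:

- a matrix $\mathbf A$, the Gram matrix of $\psi_1,\dots,\psi_c\in\mathbb R^c$;
- a nonempty rational polytope $\mathcal P$ of probability vectors whose entries are all at least some $\beta>0$;
- a choice of *plain* features $v_a(p)=\psi_a$ or *normalized* features $v_a(p)=\psi_a/\sqrt{p_a}$.

Let $\Psi_p$ have columns $v_a(p)$, and put $\rho=\max_{a,\,p\in\mathcal P}\|v_a(p)\|$. To exclude the zero objective, we assume that the $v_a(p^\circ)$ are not all equal at some vertex $p^\circ$ of $\mathcal P$.

The input $\mathbf K$ is the Gram matrix of vectors $x_1,\dots,x_m$ that sum to zero. We take $m$ to be a multiple of a fixed common denominator of the vertices of $\mathcal P$. Call $p\in\mathcal P$ *feasible* if $mp$ is integral. Rounding the weights of a convex combination of vertices shows that every point of $\mathcal P$ is within $O(1/m)$ of a feasible one. A labeling $Y$ with feasible proportions $p$ has

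$$\operatorname{score}(Y)=\big\|\operatorname{avg}_i v_{y_i}(p)\,x_i^\top\big\|^2 .$$

This equals $m^{-2}\operatorname{tr}(\mathbf K\Pi\mathbf A\Pi^\top)$ for plain features. For normalized features it equals $m^{-1}\operatorname{tr}(\mathbf{KPAP}^\top)$, where $\mathbf P$ is the normalized partition matrix. Let OPT be the largest score.

The same quantity makes sense for centered random vectors. For $s$ in any dimension and $z\in\mathbb R^c$, define

$$\mathcal D(s)=\sup_y\big\|\mathbb E\,v_y(p)s^\top\big\|^2,\qquad W(z)=\sup_y\mathbb E\langle v_y(p),z\rangle .$$

The suprema run over random labels $y$, jointly distributed with the argument, whose law $p$ lies in $\mathcal P$. Then

$$\sqrt{\mathcal D(s)}=\sup_{\|T\|\le1}W(Ts).\tag{1}$$

Contractions do not increase $\mathcal D$. By gluing couplings, $W$ and $\sqrt{\mathcal D}$ are $\rho$-Lipschitz with respect to $d_W$.

A *source* is a finitely supported triple $(t,u,w)$. Here $t$ is a type, the *visible part* $u$ is a vector determined by $t$ with $\mathbb Eu=0$, and the *hidden part* $w\in\mathbb R^d$ satisfies $\mathbb E[w\mid t]=0$. The dimensions are arbitrary. The *Gaussian shadow* of the source is $(u,\gamma_1,\dots,\gamma_J)$, where the $\gamma_j$ are independent $N(0,\operatorname{Cov}(w\mid t))$ given $t$. Set

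$$\mathcal D^\sharp(t,u,w)=\sup_J\mathcal D(u,\gamma_1,\dots,\gamma_J).$$

It suffices to take $J=cd$. Indeed, for $c\times d$ matrices $S_j$, both $\sum_j\|S_j\|^2$ and the conditional law of $\sum_jS_j\gamma_j$ depend only on $\sum_j\operatorname{vec}(S_j)\operatorname{vec}(S_j)^\top$, which has rank at most $cd$. Finally, define

$$\theta=\sup\frac{\mathcal D(u,w)}{\mathcal D^\sharp(t,u,w)},\tag{2}$$

where the supremum is over sources with $\mathcal D(u,w)>0$. Proposition 4 shows that $1\le\theta<\infty$.

ETH states that 3-SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001). Randomized ETH says the same of bounded-error algorithms.

**Theorem 1** *Fix a label model.*

*(i) For every $\epsilon>0$, a randomized polynomial time algorithm returns a feasible labeling with expected score at least $\mathrm{OPT}/(\theta+\epsilon)$. The exponent of the running time depends on the model and on $\epsilon$.*

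*(ii) Let $0<\theta'<\theta$. Under ETH, no deterministic polynomial time algorithm always returns a feasible labeling with score at least $\mathrm{OPT}/\theta'$. Under randomized ETH, no randomized one does so in expectation.*

## 3 Clustering via Gaussian Rounding

The algorithm projects the data into the label space and assigns labels by optimal transport. For feasible $p$ and $z_1,\dots,z_m\in\mathbb R^c$, let $h_p(z)$ be the maximum of $\operatorname{avg}_i\langle v_{y_i}(p),z_i\rangle$ over labelings with proportions $p$. This is a transportation problem. Centering lets it tolerate overfull clusters.

**Lemma 2** *Let $\sum_iz_i=0$ and $0<\tau\le1$. If $f_1,\dots,f_m$ are probability vectors with $\tau\operatorname{avg}_if_i\le p$ entrywise, then $h_p(z)\ge\tau\operatorname{avg}_i\langle\Psi_pf_i,z_i\rangle$. In particular, $h_p(z)\ge0$.*

The projections come from a semidefinite relaxation with weak average correlations. We obtain it by the conditioning method of Barak et al. (2011) and Raghavendra & Tan (2012). Let $\|\cdot\|_1$ be the sum of absolute entries.

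**Lemma 3** *Fix $\epsilon,\Delta\in(0,1)$. For large $m$, one can compute in polynomial time a feasible $p$, probability vectors $\mu_i$, and a positive semidefinite matrix $C$ with $c\times c$ blocks $C_{ij}$, such that*

*(a) $\operatorname{avg}_i\mu_i=p$, all entries of $\mu_i$ are at least $\epsilon\beta$, and $C_{ii}=\operatorname{diag}(\mu_i)-\mu_i\mu_i^\top$;*

*(b) $\operatorname{avg}_{i,j}\|C_{ij}\|_1\le\Delta$;*

*(c) $\operatorname{avg}_{i,j}\mathbf K_{ij}\operatorname{tr}\big(\Psi_p(\mu_i\mu_j^\top+C_{ij})\Psi_p^\top\big)\ge(1-\epsilon)^3\,\mathrm{OPT}$.*

For $\xi=(\xi_1,\dots,\xi_m)\sim N(0,C)$, put

$$T_0=\operatorname{avg}_i\Psi_p\mu_ix_i^\top,\qquad T(\xi)=\operatorname{avg}_i\Psi_p\xi_ix_i^\top,$$

and let $Q_0=T_0T_0^\top$ and $Q=\mathbb E\,T(\xi)T(\xi)^\top$. The left side of (c) is $\operatorname{tr}Q_0+\operatorname{tr}Q$. We write $Q^{\dagger/2}$ for the square root of the pseudo-inverse.

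> **Algorithm 1** Gaussian rounding
>
> **Input:** The matrix $\mathbf K$, the label model, and an accuracy $\epsilon$.
> **Output:** A feasible labeling.
>
> 1. Compute $p,\mu,C$ from Lemma 3 with $\Delta=\epsilon^2(\epsilon\beta)^3/c$.
> 2. Draw $J=c^2$ independent samples $\xi^{(1)},\dots,\xi^{(J)}$ from $N(0,C)$.
> 3. Set $U_0=Q_0^{\dagger/2}T_0$ and $U_j=Q^{\dagger/2}T(\xi^{(j)})$.
> 4. For each tuple $S=(S_0,\dots,S_J)$ of $c\times c$ matrices in an $\epsilon$-net of the unit ball, form $T_S=\sum_jS_jU_j$.
> 5. For each such $S$ and each feasible $p'$, find a labeling that attains $h_{p'}(T_Sx)$.
> 6. Return the labeling with the highest score.

Inputs of bounded size are solved by enumeration. As usual, we suppress the numerical precision of semidefinite programs, matrix roots and Gaussian samples. Appendix A proves both lemmas and Theorem 1(i). As in Raghavendra (2008), the algorithm attains the optimal ratio without knowing its value.

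## 4 Thresholds in the CLUHSIC Family

Three simpler parameters control $\theta$. Let $V$ be the largest total variance of $v_y(p)$ with $y\sim p\in\mathcal P$. Let $R$ be the largest, over $p\in\mathcal P$, of the radius of the smallest ball containing all $v_a(p)$. Let $G=\mathcal D(g)$ for a standard Gaussian $g\in\mathbb R^c$. By (1), no other dimension gives a larger value.

**Proposition 4** *Every label model has $G>0$ and*

$$1\le V/G\le\theta\le R^2/G+1 .$$

*If $\mathcal P$ is a single point, then $V-G$ is the squared 2-Wasserstein distance from the centered label features to the nearest Gaussian law.*

The first four examples below use equal cluster sizes. The two normalizations then differ by a constant factor, and we use plain features. If $\mathbf A$ has constant diagonal and constant row sums, then $R^2=V$, so $V/G$ determines the threshold up to an additive 1. Such a structure is easy to impose precisely when a Gaussian can explain much of its variance. We write $\asymp$ for equality up to universal constant factors. Proofs are in Appendix C.

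**Balanced $k$-means** For $\mathbf A=\mathbf I$ and $c\to\infty$,

$$\theta=(1+o(1))\,\frac{c}{2\log c}.\tag{3}$$

**Nearest neighbor chains and rings** Song et al. (2007) put 2 on the diagonal of $\mathbf A$ and 1 between adjacent clusters. For $c\ge4$, both kernels have $\theta\asymp c/\log c$. Local structure of this kind leaves the order of the threshold unchanged.

**Regular hierarchies** Let the labels be the leaves of a tree in which every node at depth $l-1$ has $b_l\ge2$ children, and put $n_l=b_1\cdots b_l$. Let $\mathbf A_{ab}$ be the sum of weights $\omega_l\ge0$ over the depths $l\ge1$ at which $a$ and $b$ share an ancestor. Then

$$\theta\asymp\frac{\sum_l\omega_l}{\sum_l\omega_l\,(\log n_l)/n_l}.\tag{4}$$

Up to constants, this is a weighted harmonic mean of the $k$-means thresholds of the levels.

**Rings with monotone spectrum** Let $\mathbf A_{ab}=\sum_{k\in\mathbb Z_c}\lambda_ke^{2\pi\mathrm ik(a-b)/c}$, where $\lambda_k=\lambda_{-k}\ge0$ is nonincreasing for $1\le k\le c/2$. Then

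$$\theta\asymp\frac{\sum_{1\le k\le c/2}\lambda_k}{\sum_{1\le k\le c/2}\lambda_k/k}.\tag{5}$$

For $\lambda_k=k^{-\alpha}$ with $\alpha$ fixed, the threshold has order $c^{1-\alpha}$ if $0<\alpha<1$, and order $\log c$ if $\alpha=1$. If $\alpha>1$, it is bounded independently of $c$.

**Unequal sizes** The ratio $V/G$ does not determine $\theta$ in general. Take two labels $\pm e_0$ of proportion $(1-1/k)/2$ each, and $k\ge2$ labels $\sqrt k\,e_1,\dots,\sqrt k\,e_k$ of proportion $1/k^2$ each. With plain features, $V/G=O(1)$ while $\theta\ge(k-1)/(1+2\log k)$.

## 5 Hardness of Finding Hidden Labels

Let $\zeta$ be uniform on $\{1,\dots,q\}$. Its centered indicator $e_\zeta-\mathbf 1/q$ has covariance $E_q=\mathbf I/q-\mathbf{11}^\top/q^2$.

**Theorem 5** *Fix $q\ge2$, $r\ge1$ and $\epsilon>0$. The input is a list of rational $q\times N$ matrices, whose uniformly random element $Z$ has mean zero and covariance at most $\mathbf I/q$. Under ETH, no deterministic polynomial time algorithm distinguishes the following cases.*

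***Planted:*** *Some $b$ with $\|b\|\le1$ satisfies $d_W(Zb,\;e_\zeta-\mathbf 1/q)\le\epsilon$.*

***Gaussian:*** *There is a centered Gaussian matrix $\Gamma$ with covariance $E_q\otimes B$, where $0\preceq B\preceq\mathbf I$, such that $d_W(\Lambda Z,\Lambda\Gamma)\le\epsilon$ for every linear map $\Lambda:\mathbb R^{q\times N}\to\mathbb R^r$ with $\|\Lambda\|\le1$.*

*Under randomized ETH, the same holds for bounded-error algorithms.*

Appendix B proves this and deduces Theorem 1(ii). The deduction multiplies $Z$ by a matrix that depends on the type. In the planted case, the resulting data contain any prescribed source. In the Gaussian case, they offer no more dependence than its shadow.

## 6 Relation to Spectral Relaxations

Scale the data so that the largest eigenvalue of $\mathbf K$ is at most $m$. Bessel's inequality then gives the spectral bound $\mathrm{OPT}\le V$.

**Corollary 6** *Fix a label model and $0<\epsilon<(V-G)/2$. Under ETH, no deterministic polynomial time algorithm distinguishes $\mathrm{OPT}\ge V-\epsilon$ from $\mathrm{OPT}\le G+\epsilon$ on such data.*

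The perturbation bound of Song et al. (2007) is informative when the achieved dependence is close to a spectral upper bound. One might hope to close this gap with a stronger relaxation. Under ETH, that is impossible in the worst case. Every upper bound computable in polynomial time is at least $V-\epsilon$ on infinitely many inputs whose optimum is at most $G+\epsilon$.

## 7 Conclusion

For a fixed label model with proportions bounded away from zero, and under randomized ETH, the approximation threshold of dependence maximization is the largest loss caused by passing to a Gaussian shadow. For symmetric kernels and equal sizes, a transport distance gives this threshold up to an additive 1.

We have no closed form for $\theta$ in general, and Algorithm 1 is not meant to be practical. The results do not cover a number of clusters that grows with $m$, or proportions that tend to zero.

## Appendix A: Analysis of the Algorithm

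We may assume $\mathrm{OPT}>0$. Implicit constants depend only on the label model.

**Proof of Lemma 2.** The vectors $\tau f_i+p-\tau\operatorname{avg}_jf_j$ are probability vectors with average $p$. They form a point of a transportation polytope whose vertices are the labelings with proportions $p$. The added term does not depend on $i$, so it contributes nothing against $z$. Taking $f_i=p$ gives $h_p\ge0$. ∎

We record two estimates. If $Y$ attains $h_p(Tx)$, the Cauchy-Schwarz inequality gives

$$h_p(Tx)\le\|T\|\sqrt{\operatorname{score}(Y)}\le\|T\|\sqrt{\mathrm{OPT}}.\tag{6}$$

Next, let $\nu=\max_{\sigma\in\{\pm1\}^m}\|\operatorname{avg}_i\sigma_ix_i\|$. Encode the best signs by two labels $a,a'$ with $v_a(p^\circ)\ne v_{a'}(p^\circ)$. Lemma 2 with $\tau=\beta$, together with (6), gives

$$\sqrt{\mathrm{OPT}}\ge\tfrac12\beta\,\|v_a(p^\circ)-v_{a'}(p^\circ)\|\,\nu.$$

Summing over the rows of $T$, we obtain, for a constant $\kappa$,

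$$\operatorname{avg}_i\|Tx_i\|\le\sqrt c\,\nu\|T\|\le\kappa\|T\|\sqrt{\mathrm{OPT}}.\tag{7}$$

**Proof of Lemma 3.** For each feasible $p$, solve the Lasserre relaxation of degree $2L+4$ that maximizes the score over labelings with proportions $p$. Its solution gives consistent label distributions on all sets of $L+2$ points. After conditioning on the labels of fewer than $L$ points, it still gives marginals $\mu_i$ with average $p$ and a positive semidefinite covariance $C$ of the label indicators. Call the left side of (c) the *value* of such a pair $(\mu,C)$.

Every value has the form $\operatorname{avg}_{i,j}\mathbf K_{ij}X_{ij}$ with $X\succeq0$ and $X_{ii}\le\rho^2$. By the $\pi/2$ inequality (Nesterov, 1998), such an expression is at most $(\pi/2)\rho^2\nu^2$. Hence all values are at most $\kappa'\,\mathrm{OPT}$ for a constant $\kappa'$.

Now let $p$ be the proportions of an optimal labeling. For independent uniform indices, the chain rule gives

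$$\sum_{l=0}^{L-1}\mathbb E\,I(y_i;y_j\mid y_{i_1},\dots,y_{i_l})\le\log c .$$

Choose $l$ whose term is at most $(\log c)/L$. Condition on $l$ random points, with labels drawn from their local distribution. Pinsker's inequality gives

$$\mathbb E\operatorname{avg}_{i,j}\|C_{ij}\|_1\le\sqrt{2(\log c)/L}.$$

For a large constant $L$, this average exceeds $\Delta/2$ with probability at most $\epsilon/\kappa'$. The expected value is at least OPT. So some conditioning has average at most $\Delta/2$ and value at least $(1-\epsilon)\mathrm{OPT}$. Enumerate all $p$ and all conditionings, and keep the best one with average at most $\Delta/2$.

Finally, replace $\mu_i$ by $(1-\epsilon)\mu_i+\epsilon p$, multiply the off-diagonal blocks of $C$ by $(1-\epsilon)^2$, and reset the diagonal blocks as in (a). Since $\operatorname{diag}(\mu)-\mu\mu^\top$ is matrix concave in $\mu$, the new covariance dominates $(1-\epsilon)^2C$. Since the data are centered, $T_0$ is multiplied by $1-\epsilon$. This proves (c). The diagonal blocks contribute at most $2/m$ to (b). ∎

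**Proof of Theorem 1(i).**

*The relaxation defines a source.* By joint Gaussianity, there are matrices $L_i$ with $\mathbb E[U_jx_i\mid\xi_i^{(j)}]=L_i\xi_i^{(j)}$ for all $j\ge1$. Let $t=i$ be uniform, draw $y\sim\mu_i$, and set

$$u=U_0x_i,\qquad w=L_i(e_y-\mu_i).$$

This is a source, and $y$ has law $p$. Moreover,

$$\mathbb E\,v_y(p)u^\top=T_0U_0^\top=Q_0^{1/2},$$

$$\mathbb E\,v_y(p)w^\top=\operatorname{avg}_i\Psi_pC_{ii}L_i^\top=\operatorname{avg}_i\mathbb E\,\Psi_p\xi^{(1)}_i(U_1x_i)^\top=Q^{1/2}.$$

Thus $\mathcal D(u,w)\ge\operatorname{tr}Q_0+\operatorname{tr}Q\ge(1-\epsilon)^3\mathrm{OPT}$.

*The samples realize its shadow.* The vectors $\gamma_j=L_i\xi_i^{(j)}$ have the required conditional law, and $J=c^2$ copies suffice. By (1) and (2), there are $S$ with $\|S\|\le1$ and a label $y'$ with law $p^*\in\mathcal P$ such that

$$\mathbb E\Big\langle v_{y'}(p^*),\,S_0u+\sum_{j\ge1}S_j\gamma_j\Big\rangle\ge\Omega:=(1-\epsilon)^2\sqrt{\mathrm{OPT}/\theta}.$$

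Let $f_i$ be the conditional law of $y'$ given the shadow vector, evaluated at point $i$. It depends on the samples only through $\xi_i^{(1)},\dots,\xi_i^{(J)}$. By the definition of $L_i$, the quantity

$$F=\operatorname{avg}_i\langle\Psi_{p^*}f_i,T_Sx_i\rangle$$

satisfies $\mathbb EF\ge\Omega$.

The $U_j$ with $j\ge1$ are independent and centered, and $\mathbb EU_jU_j^\top\preceq\mathbf I$ for every $j\ge0$. Consequently, every tuple $S'$ satisfies

$$\mathbb E\|T_{S'}\|^2\le\|S'\|^2.\tag{8}$$

*The cluster sizes concentrate.* The vector $\hat p=\operatorname{avg}_if_i$ has mean $p^*$. For two jointly Gaussian vectors, the correlation between arbitrary functions is at most the largest correlation between linear functions (Kolmogorov & Rozanov, 1960). Taking $J$ independent copies does not change the latter.

Since $\mathbf 1^\top\xi_i=0$, every linear function of $\xi_i$ can be written as $a^\top\xi_i$ with $a^\top\mu_i=0$. By (a), its variance is then at least $\epsilon\beta\|a\|_\infty^2$. The largest correlation between $\xi_i$ and $\xi_j$ is therefore at most $\|C_{ij}\|_1/(\epsilon\beta)$. By (b), each entry of $\hat p$ has variance at most $\Delta/(\epsilon\beta)$. Chebyshev's inequality shows that the event $\mathcal E=\{\hat p\le(1+\epsilon)p^*\}$ fails with probability at most $c\Delta/(\epsilon\beta)^3=\epsilon^2$.

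*Transport restores feasibility.* For large $m$, there is a feasible $p'$ with $p^*\le(1+\epsilon)p'$ and $\|v_a(p')-v_a(p^*)\|\le\epsilon$ for all $a$. Put $X=\operatorname{avg}_i\|T_Sx_i\|$. By (7) and (8), $\mathbb EX^2\le\kappa^2\mathrm{OPT}$.

On $\mathcal E$, Lemma 2 gives $(1+\epsilon)^2h_{p'}(T_Sx)\ge F-\epsilon X$. Off $\mathcal E$, we have $h_{p'}\ge0\ge F-\rho X$. By Cauchy-Schwarz,

$$(1+\epsilon)^2\,\mathbb E\,h_{p'}(T_Sx)\ge\Omega-(1+\rho)\kappa\epsilon\sqrt{\mathrm{OPT}}.$$

Let $S'$ be the net point nearest to $S$. The function $h_{p'}$ is subadditive, so by (6) and (8), replacing $S$ by $S'$ loses at most $\epsilon\sqrt{\mathrm{OPT}}$ in expectation. If $Y$ is the output, the same two inequalities give

$$\sqrt{\mathbb E\operatorname{score}(Y)}\ge\mathbb E\,h_{p'}(T_{S'}x)\ge\big(\theta^{-1/2}-O(\epsilon)\big)\sqrt{\mathrm{OPT}}.$$

Rescaling $\epsilon$ completes the proof. ∎

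## Appendix B: The Lower Bound

### B.1 Two Known Results

**Product states** (Harrow & Montanaro, 2013, building on Aaronson et al., 2009). Fix $\eta>0$. From a 3-SAT formula with $n$ clauses one can compute, in time $\exp(\sqrt n\operatorname{polylog}n)$, a Hermitian matrix $0\preceq M_0\preceq\mathbf I$ on $\mathbb C^d\otimes\mathbb C^d$. The maximum of its quadratic form over unit product vectors is 1 if the formula is satisfiable, and at most $\eta$ otherwise.

For a standard Gaussian vector $g$, let $H_k(g)$ be the symmetric tensor with $\langle b^{\otimes k},H_k(g)\rangle=\mathrm{He}_k(\langle b,g\rangle)/\sqrt{k!}$ for unit $b$. The map $f\mapsto\langle f,H_k(g)\rangle$ is an isometry from symmetric tensors into $L_2$, and different degrees are orthogonal. A *flattening* of $f$ is the matrix obtained by grouping its first $j$ indices against the others, where $0<j<k$.

**Fourth moment theorem** (Nualart & Peccati, 2005; Peccati & Tudor, 2005; see Nourdin & Peccati, 2012, Theorems 5.2.7 and 6.2.3). Consider a sequence of random vectors of fixed length. Suppose each coordinate has the form $\langle f,H_k(g)\rangle$, with fixed degree $k\ge1$ and symmetric $f$. If the covariances converge to $\Sigma$ and all flattenings tend to zero in operator norm, then the vectors converge in law to $N(0,\Sigma)$. By hypercontractivity, all moments converge too.

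The usual hypothesis is $\|X^\top X\|\to0$ for each flattening $X$. It follows from ours because $\|X^\top X\|\le\|X\|_{\rm op}\|f\|$.

### B.2 Proof of Theorem 5

Let $L$ be a large constant, chosen in Step 4, and take $\eta=1/L$.

**Step 1: a real symmetric test.** We construct a real matrix $0\preceq M\preceq\mathbf I$ on $\mathbb R^D\otimes\mathbb R^D$ with these properties:

- If the formula is satisfiable, then $M(\phi\otimes\phi)=\phi\otimes\phi$ for some unit $\phi$.
- Otherwise, the quadratic form of $M$ is at most $\eta$ on unit product vectors.

Identify $\mathbb R^D$ with $(\mathbb C^d)^{\otimes3}$, so $D=2d^3$. The real-linear map

$$\phi\otimes_{\mathbb R}\chi\mapsto(\phi\otimes_{\mathbb C}\chi,\ \phi\otimes_{\mathbb C}\bar\chi)/\sqrt2$$

is an isometry, because $\operatorname{Re}(zz')+\operatorname{Re}(z\bar z')=2\operatorname{Re}z\operatorname{Re}z'$. On the first component, apply $M_0$ to register 1 of $\phi$ and register 2 of $\chi$. On the second, apply it to register 1 of $\phi$ and register 3 of $\bar\chi$. Let $M$ be the pullback of this direct sum.

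If $M_0$ has value 1 on $\phi_1\otimes\phi_2$, then $\phi=\phi_1\otimes\phi_2\otimes\bar\phi_2$ gives value 1 in both components. Since $M\preceq\mathbf I$, the first property follows. For any product vector, the reduced state on the two tested registers is a mixture of product states. This gives the second.

**Step 2: tensors with small flattenings.** For $k\ge2$, let $M_k$ be the compression of $M\otimes\mathbf I$ to the symmetric $k$-tensors over $\mathbb R^D$. Let $M_1=\mathbf I$. In the satisfiable case, $M_k\phi^{\otimes k}=\phi^{\otimes k}$.

In the unsatisfiable case, we claim that for symmetric $b$ with $\|b\|\le1$,

$$\text{every flattening of }f=M_k^Lb\text{ has operator norm at most }2/\sqrt L.\tag{9}$$

Consider the flattening after position $j$, and let $M'$ be $M$ acting on positions $j$ and $j+1$. Since $f$ is symmetric,

$$\|(\mathbf I-M')f\|^2\le\langle f,(\mathbf I-M')f\rangle=\langle b,M_k^{2L}(\mathbf I-M_k)b\rangle\le\frac1{2L+1}.$$

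Let $\chi$ and $\chi'$ be unit tensors on the two sides of the cut. The reduced state of $\chi\otimes\chi'$ on positions $j,j+1$ is a mixture of product states, so $\|M'(\chi\otimes\chi')\|^2\le\eta$. Therefore

$$\langle f,\chi\otimes\chi'\rangle\le\|(\mathbf I-M')f\|+\|M'(\chi\otimes\chi')\|\le2/\sqrt L .$$

**Step 3: the data.** For a standard Gaussian $g\in\mathbb R^q$, let $\zeta(g)$ be the index of its largest coordinate. Expand $\mathbf 1[\zeta(g)=l]-1/q$ in Hermite tensors. In each degree, the $q$ coefficient tensors sum to zero, and their Gram matrix is invariant under permutations. That Gram matrix is therefore a multiple of $E_q$. Omitting the degrees that vanish, we can write

$$\mathbf 1[\zeta(g)=l]-\frac1q=\sum_{k\ge1}\alpha_k\langle\tau_{l,k},H_k(g)\rangle,\tag{10}$$

where $\sum_k\alpha_k^2=1$ and $\langle\tau_{l,k},\tau_{l',k}\rangle=(E_q)_{ll'}$. Choose $k_0$ so that the truncation $P(g)\in\mathbb R^q$ of (10) at degree $k_0$ has $L_2$ error at most $\epsilon/4$. This choice does not depend on $L$.

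Let $\Xi$ be a standard Gaussian $q\times D$ matrix. Let $\mathbb R^N$ be the direct sum of the spaces of symmetric $k$-tensors over $\mathbb R^D$, for the retained degrees $k\le k_0$. Define $Z$ by its action on $b=(b_k)_k$:

$$(Zb)_l=\sum_{k\le k_0}\big\langle\tau_{l,k}\otimes M_k^Lb_k,\ H_k(\Xi)\big\rangle .\tag{11}$$

Here the product of the two symmetric tensors is read as a symmetric $k$-tensor over $\mathbb R^q\otimes\mathbb R^D$. By the isometry property, $Z$ is centered with covariance $E_q\otimes B$, where $B=\bigoplus_kM_k^{2L}\preceq\mathbf I$.

In the satisfiable case, $b^*=(\alpha_k\phi^{\otimes k})_k$ has norm at most one. Since $\langle\tau\otimes\phi^{\otimes k},H_k(\Xi)\rangle=\langle\tau,H_k(\Xi\phi)\rangle$, we have the polynomial identity

$$Zb^*=P(\Xi\phi).\tag{12}$$

In the unsatisfiable case, let $\|\Lambda\|\le1$. Each coordinate of $\Lambda Z$ has the form $\sum_l(Zb^l)_l$ with $\|b^l\|\le1$. Its part of degree $k$ has tensor $\sum_l\tau_{l,k}\otimes M_k^Lb_k^l$. A flattening of each summand is a Kronecker product of flattenings. By (9), every flattening of the sum has operator norm at most $2q/\sqrt L$.

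**Step 4: a finite list.** The vector of the first $Lk_0$ Gaussian moments is rational and lies in the interior of the convex hull of the moment curve. Hence some finite law with rational atoms and weights has exactly these moments.

Replace the entries of $\Xi$ by $Lk_0$-wise independent variables with this law. They can be realized on a uniform sample space of size polynomial in $D$. To do so, use the finite field construction (Alon et al., 1986) for each prime factor of the common denominator of the weights. Call the resulting matrices $\tilde\Xi$ and $\tilde Z$. All moments of $\tilde Z$ up to order $L$ equal those of $Z$.

We show that both conclusions of the theorem hold for $\tilde Z$, with error $\epsilon/2$, once $L$ exceeds a constant depending only on $q$, $r$ and $\epsilon$. Otherwise there is a sequence of counterexamples with $L\to\infty$, which we may take to be all satisfiable or all unsatisfiable.

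Along a satisfiable sequence, the moments of $\tilde\Xi\phi$ converge to those of $g$. By the method of moments and (12), $\tilde Zb^*$ converges in law to $P(g)$. Second moments are bounded, so it also converges in $d_W$. This contradicts the choice of $k_0$.

Along an unsatisfiable sequence, let $\Lambda$ denote the offending maps. Pass to a subsequence on which the joint covariance of the homogeneous parts of $\Lambda Z$ converges. Put

$$\Sigma=\lim\operatorname{Cov}(\Lambda Z)=\lim\operatorname{Cov}(\Lambda\Gamma).$$

By the fourth moment theorem, all moments of $\Lambda Z$ converge to those of $N(0,\Sigma)$. The same then holds for $\Lambda\tilde Z$. Thus both $\Lambda\tilde Z$ and $\Lambda\Gamma$ converge to $N(0,\Sigma)$ in $d_W$, again a contradiction.

The constants $\tau_{l,k}$ are given by Gaussian integrals in fixed dimension. We can therefore compute the list to inverse polynomial accuracy in time polynomial in $d$. Round it to rationals, center it, and shrink it slightly to restore the covariance bound. For fine enough rounding, this costs less than $\epsilon/2$ in either conclusion. A polynomial time test would now decide 3-SAT in time $\exp(\sqrt n\operatorname{polylog}n)$. ∎

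### B.3 Proofs of Theorem 1(ii) and Corollary 6

Choose a source with $\mathcal D(u,w)>\theta'\mathcal D^\sharp(t,u,w)$. Both sides are continuous in its atoms and probabilities, because a fixed number of shadow copies suffices. After perturbing and centering, we may assume that all of these are rational.

Splitting types into identical copies makes $t$ uniform. For some $q\ge2$, the law of $w$ given $t$ is uniform on the $q$ columns of a matrix $F_t$. Then $F_t\mathbf 1=0$ and $F_tE_qF_t^\top=\operatorname{Cov}(w\mid t)$.

Take $Z$ from Theorem 5 with $r=c$, independent of $t$. Let the data list the equally likely outcomes of

$$x=(u,\ F_tZ).$$

These data are centered, and their covariance has bounded operator norm. Implicit constants below depend only on the source and the model.

Repeat every point equally often, so that $m$ is large and suitably divisible. Clearly $\mathrm{OPT}\le\mathcal D(x)$. Conversely, any random label can be changed with probability $O(1/m)$ to have a feasible law. Since the covariance is bounded, this changes its cross-covariance with $x$ by $o(1)$ as $m\to\infty$. Lemma 2 with $\tau=1$ and (6) then give $\sqrt{\mathrm{OPT}}\ge\sqrt{\mathcal D(x)}-\epsilon$.

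In the planted case, the contraction $(u,X)\mapsto(u,Xb)$ takes $x$ to within $O(\epsilon)$ of $(u,w)$ in $d_W$. Hence

$$\sqrt{\mathrm{OPT}}\ge\sqrt{\mathcal D(u,w)}-O(\epsilon).$$

In the Gaussian case, fix $T$ with $\|T\|\le1$. Applying the Gaussian conclusion separately for each $t$ gives $d_W(Tx,T(u,F_t\Gamma))=O(\epsilon)$. Given $t$, the matrix $F_t\Gamma$ is distributed as $[\gamma_1\cdots\gamma_N]B^{1/2}$. So $(u,F_t\Gamma)$ is the image of the shadow under a contraction, and (1) yields

$$\sqrt{\mathrm{OPT}}\le\sqrt{\mathcal D^\sharp(t,u,w)}+O(\epsilon).$$

For small $\epsilon$, the two bounds on OPT differ by a factor greater than $\theta'$. A $\theta'$-approximation would therefore distinguish the two cases. Since scores never exceed OPT, a guarantee in expectation would do so after constantly many repetitions. This proves Theorem 1(ii).

For Corollary 6, use the source from the lower bound in Proposition 4. It has one type, no visible part, identity covariance, $\mathcal D\ge V$ and $\mathcal D^\sharp\le G$. Choose its rational approximation so that $FF^\top\preceq q\mathbf I$. Then $x=FZ$ has covariance at most $\mathbf I$, and the two displayed bounds apply. ∎

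## Appendix C: Evaluating the Threshold

**Proof of Proposition 4.** A label with law $p^\circ$ can be correlated with the sign of $g_1$ through two distinct features, so $G>0$. Bessel's inequality gives $G\le V$.

For the lower bound on $\theta$, take $y\sim p$ attaining $V$. Use one type and no visible part. Let $w$ be $v_y(p)$, centered and whitened on its span. Then $\mathcal D(w)\ge V$. The shadow is a standard Gaussian, so $\mathcal D^\sharp\le G$.

For the upper bound, take any source and any label $y$ with law in $\mathcal P$. Its dependence is $\|\mathbb Ev_yu^\top\|^2+\|\mathbb Ev_yw^\top\|^2$, and the first term is at most $\mathcal D^\sharp$. Choose $T$ with $\|T\|=1$ and $\|\mathbb Ev_yw^\top\|=\mathbb E\langle v_y,Tw\rangle$. Put $\sigma_t^2=\mathbb E[\|Tw\|^2\mid t]$. Since $w$ is centered,

$$\|\mathbb Ev_yw^\top\|\le R\,\mathbb E\sigma_t.$$

Apply the $c$ rows of $T$ to $c$ different shadow copies and add the results. This linear functional has norm one and is $N(0,\sigma_t^2)$ given $t$. Repeating it on disjoint copies shows that $\sigma_tg$, with $g$ independent of $t$, is the image of the shadow under a contraction. Labels that depend only on $g$ then give $\mathcal D^\sharp\ge(\mathbb E\sigma_t)^2G$. So the second term is at most $(R^2/G)\mathcal D^\sharp$.

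For the last claim, write a centered Gaussian as $\lambda Tg$ with $\|T\|=1$ and $\lambda\ge0$. Its squared 2-Wasserstein distance to the centered features is $V+\lambda^2-2\lambda W(Tg)$. By (1), the minimum is $V-G$. ∎

The examples use one further fact. A law with mean $z$ has relative entropy at least $\|z\|^2/2$ with respect to the standard Gaussian. Hence

$$\mathbb E\big\|\mathbb E[g\mid y]\big\|^2\le2I(g;y).\tag{13}$$

Let $\mathfrak m_b$ be the expected maximum of $b\ge2$ independent standard Gaussians. Then $\mathfrak m_b^2\asymp\log b$, and $\mathfrak m_b^2\sim2\log b$ as $b\to\infty$.

**$k$-means and nearest neighbor kernels.** For uniform $y$, put $z_a=\mathbb E[g\mid y=a]$. The dependence is $c^{-2}\sum_{a,b}\mathbf A_{ab}\langle z_a,z_b\rangle$. The label $y=\arg\max_ag_a$ has $z_a=\frac c{c-1}\mathfrak m_c(e_a-\mathbf 1/c)$. Together with (13), this gives

$$V\mathfrak m_c^2/c\le G\le2\|\mathbf A\|_{\rm op}(\log c)/c .$$

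For $\mathbf A=\mathbf I$ we have $V=R^2=1-1/c$, which proves (3). The nearest neighbor kernels have $\|\mathbf A\|_{\rm op}\le4$ and $1\le V\le R^2\le2$ for $c\ge4$, which gives $\theta\asymp c/\log c$.

**Hierarchies.** Here $V=R^2=\sum_l\omega_l(1-1/n_l)$. If $y^{(l)}$ is the ancestor of $y$ at depth $l$, the dependence is

$$\sum_l\frac{\omega_l}{n_l}\,\mathbb E\big\|\mathbb E[g\mid y^{(l)}]\big\|^2 .$$

By (13), each expectation is at most $2\log n_l$. Conversely, choose the child at depth $j$ by the largest of $b_j$ fresh Gaussian coordinates. Each expectation is then at least $\sum_{j\le l}\mathfrak m_{b_j}^2\asymp\log n_l$. This proves (4).

**Rings.** Here $V=R^2=\sum_{k\ne0}\lambda_k$. The dependence is $\sum_k\lambda_k\|\hat z_k\|^2$, where $\hat z_k=c^{-1}\sum_az_ae^{2\pi\mathrm ika/c}$ and $\hat z_0=0$.

Fix $1\le n\le c/2$ and put $h=\lceil c/(4n)\rceil$. Add to $y$ an independent uniform element of $\{0,\dots,h-1\}$, modulo $c$. The new label has mutual information at most $\log(c/h)\le\log(4n)$ with $g$. Its conditional means are moving averages of $z$. For $|k|\le n$, the Fourier multiplier has modulus at least $\cos(\pi/4)$. By (13),

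$$\sum_{|k|\le n}\|\hat z_k\|^2\le4\log(4n)\le8\sum_{k=1}^n\frac1k .$$

Summation by parts gives $G\le8\sum_{1\le k\le c/2}\lambda_k/k$.

For the converse, draw $y$ uniformly. Given $y$, draw independent signs $s_l$ with means $\cos(2\pi3^ly/c)$, for all $l\ge0$ with $3^l\le c/2$. No nonempty signed sum of these powers vanishes modulo $c$, so the signs are unconditionally independent and uniform. Multiplying them by independent absolute Gaussians gives a standard Gaussian vector. Therefore

$$G\ge\frac1\pi\sum_l\lambda_{3^l}\ge\frac1{2\pi}\sum_{1\le k\le c/2}\frac{\lambda_k}k ,$$

which proves (5).

**Unequal sizes.** We have $V\le2$. Choosing between $\pm e_0$ by the sign of $g_1$ gives $G\ge(2/\pi)(1-1/k)^2$.

Let the type record whether $y$ is one of the $k$ small clusters, which has probability $1/k$. On that type, let $w$ be the conditionally centered and whitened feature. Otherwise let $w=0$. Then $\mathcal D(w)\ge(k-1)/k^2$.

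The shadow is standard Gaussian on the rare type and zero elsewhere. Under any admissible label, each small cluster has conditional probability $\pi_a\le1/k$ on the rare type. By the relative entropy bound, the Gaussian first moment over that cluster has squared norm at most $2\pi_a^2\log(1/\pi_a)\le2k^{-2}\log k$. Conditionally on the rare type, the small clusters thus contribute at most $2\log k$, and the direction $e_0$ contributes at most 1. Hence $\mathcal D^\sharp\le k^{-2}(1+2\log k)$, and the stated bound follows. ∎
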